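# Progressive Interval Privacy: A Phase Transition in Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a progressive interval mechanism, a respondent answers random threshold questions about a sensitive value and may stop after any of them. We determine how accurately the population distribution can be recovered when each further question is answered with probability $q$. For $q<1/2$, the nonparametric maximum likelihood estimator (NPMLE) converges at rate $n^{-1/(3-2q)}$. After an explicit rescaling, its limit law depends only on $q$ and is generated by a Poisson process of intervals. For $q>1/2$, the same estimator is efficient and satisfies a functional central limit theorem at rate $n^{-1/2}$, although no exact value is ever disclosed. Both rates match local minimax lower bounds. The results extend to a general class of interval mechanisms, in which accuracy is governed by the lower tail of the individual privacy coverage.

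**Index Terms:** data collection, interval censoring, interval privacy, nonparametric maximum likelihood, phase transition, survey.

## I. Introduction

Suppose that Bob wants to learn the income distribution of a population, and Alice is one of his respondents. Under the interval privacy framework of Ding and Ding [1], Alice says only whether her income exceeds a random threshold. Bob may then draw a new threshold inside the remaining interval and ask again, until Alice declines. He ends up with truthful intervals of very different lengths.

Ding and Ding proved consistency of the NPMLE for mechanisms with a fixed number of ranges. They observed in a survey that progressive questioning reduces the error, and left the privacy–utility tradeoff for further study. One question per respondent gives an error of order $n^{-1/3}$, and exact disclosure gives $n^{-1/2}$. How much cooperation is needed to get from one to the other?

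The main contributions are as follows.

- We find the tradeoff when respondents continue with probability $q$. It is summarized in Table I. The rate of exact data is recovered precisely when $q>1/2$, that is, when the mean number of answers exceeds two.
- Below this threshold, we construct a one-parameter family of limit laws for the NPMLE and prove that they are universal. Above it, we prove a Donsker theorem with the efficient covariance.
- We show that any positive fraction of respondents with $q>1/2$ suffices for the root-$n$ rate. The NPMLE needs no tuning and no knowledge of the respondents' behavior.

**Table I.** Estimating the distribution function at a point.

| | Lower bound | Error of the NPMLE | Limit law |
|---|---|---|---|
| $0<q<1/2$ | $n^{-1/(3-2q)}$ | $n^{-1/(3-2q)}$ | $\mathbb D_{2q}$ (Theorem 3) |
| $q=1/2$ | $(\log n/n)^{1/2}$ | at most $n^{-1/2+o(1)}$ | not determined |
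| $1/2<q<1$ | $n^{-1/2}$ | $n^{-1/2}$ | efficient Gaussian |

Section II introduces the mechanisms, and Section III states the limit theory. Section IV discusses related literature, and Section V concludes. All proofs are in the Appendix.

## II. Interval Mechanisms

### A. Notation

The raw data $Y_1,\dots,Y_n$ are i.i.d. with distribution function $F$ on $(0,1]$. Throughout, $F$ has a density $f$ that is positive and Hölder continuous on $[0,1]$.

An interval mechanism is a measure $\nu$ on intervals $(a,b]\subseteq(0,1]$ such that
$$\nu\{(a,b]:a<y\le b\}=1\qquad\text{for all }y\in(0,1].\tag{1}$$
Given $Y=y$, the report is drawn from $\nu$ restricted to the intervals containing $y$. The posterior of $Y$ is then its prior restricted to the reported interval, as interval privacy requires. The *individual privacy coverage* of the report is $F(b)-F(a)$.

An NPMLE $\hat F_n$ is any measurably chosen maximizer of $\sum_i\log\{G(b_i)-G(a_i)\}$ over distribution functions $G$ on $(0,1]$.

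### B. Regular and Progressive Mechanisms

Write $w(a,b)=b(1-a)$ and $w(x)=x(1-x)$.

**Definition 1 (Regular Mechanism).** A mechanism is *regular of index* $\theta\in(0,2)$ if, apart from a possible atom at $(0,1]$, it has densities
$$h(a,b)=\frac{A(a,b)}{(b-a)^{\theta}\,w(a,b)^{p}},\qquad h_0(b)=A_0(b)\,b^{1-\theta-p},\qquad h_1(a)=A_1(a)(1-a)^{1-\theta-p}$$
on the interior intervals, the intervals $(0,b]$, and the intervals $(a,1]$, respectively. Here $0\le p<1<\theta+p$, and $A_0,A_1$ are positive and Hölder on $[0,1]$. The function $A$ lies between two positive constants and satisfies, for some $\beta>0$,
$$|A(a,b)-A(a',b')|\le C\Big(\frac{|a-a'|+|b-b'|}{w(a,b)}\Big)^{\beta}.$$
The *local intensity* at $t\in(0,1)$ is $\lambda(t)=A(t,t)\,w(t)^{-p}f(t)^{\theta-2}$.

The index has a direct privacy meaning: the fraction of respondents whose coverage is below $s$ is of order $s^{2-\theta}$.

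**Definition 2 (Progressive Mechanism).** Starting from $(0,1]$, the collector draws an anchor uniformly in the current interval, and the respondent says which side contains $Y$. A respondent of type $q_j\in[0,1)$ answers the first question and, after each answer, continues with probability $q_j$. There are finitely many types, and some respondents may refuse altogether. Types and stopping decisions are independent of $Y$ and of the anchors. Let $q>0$ be the largest type and $\pi_*>0$ its proportion.

The questions are those of the survey in [1], without its cap of three rounds. The stopping law is our model of the respondents' discretion.

**Theorem 1 (Regularity).** *The progressive mechanism is regular with $\theta=2q$, $p=1-q$, and*
$$\lambda(t)=\pi_*\,\frac{2(1-q)\Gamma(2q)}{\Gamma(q)^2}\,\{t(1-t)f(t)^2\}^{q-1}.$$

**Example 1.** Suppose that $F$ is uniform and everyone has type $q$. Each answer multiplies the coverage by an independent $\mathrm{Beta}(2,1)$ variable. The final coverage therefore has distribution function $s^{2(1-q)}$. At $q=1/2$ it is uniform on $[0,1]$.

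## III. Limit Theory

In this section the mechanism is regular of index $\theta$, and $t\in(0,1)$ is fixed.

### A. Uniform Accuracy

**Theorem 2 (Uniform Rate).** *For all $\epsilon,D>0$ and all large $n$, with probability at least $1-n^{-D}$,*
$$\|\hat F_n-F\|_\infty\le n^{\epsilon}\max\{n^{-1/(3-\theta)},\,n^{-1/2}\}.$$

### B. The Two Phases

**Theorem 3 (Poisson Phase).** *For each $\theta\in(0,1)$ there is a symmetric, nondegenerate random variable $\mathbb D_\theta$, whose law depends only on $\theta$, such that*
$$\{n\lambda(t)\}^{1/(3-\theta)}\{\hat F_n(t)-F(t)\}\ \to_d\ \mathbb D_\theta .$$
*Moreover, $\mathbb D_\theta=G_\theta(0)$ for a nondecreasing process $G_\theta$ such that $G_\theta(x)-x$ is stationary. This process is a measurable function of a Poisson process of intervals on $\mathbb R$ with intensity $(b-a)^{1-\theta}\,da\,db$.*

For $v\in C_c^1(0,1)$, the Fisher information of the submodel $F+\epsilon v$ at $\epsilon=0$ is
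$$\mathcal I(v)=\int\frac{\{v(b)-v(a)\}^2}{F(b)-F(a)}\,d\nu .$$

**Theorem 4 (Gaussian Phase).** *If $\theta\in(1,2)$, then $\sqrt n(\hat F_n-F)$ converges weakly in the supremum norm to a centered continuous Gaussian process $\mathbb X$ with*
$$\operatorname{var}\sum_j c_j\mathbb X(t_j)=\sup_{v\ne0}\frac{\{\sum_jc_jv(t_j)\}^2}{\mathcal I(v)} .$$
*The estimator $\hat F_n(t)$ is asymptotically linear and efficient.*

**Remark 1 (Interpretation).** Regard each report as a resistor joining its endpoints, with resistance equal to its squared coverage. The estimation error behaves like a voltage in this network, whose continuum limit is a fractional Laplacian of order $\theta$. For $\theta>1$ a single point has positive capacity, so $F(t)$ is a regular parameter. For $\theta<1$ the error is determined by the reports with an endpoint close to $t$, and these remain Poisson in the limit.

**Remark 2 (Average Coverage).** Start with a survey in which everyone answers one question, and give a fraction $\pi_*$ of the respondents a type $q>1/2$. The average coverage changes by at most $\pi_*$, but the rate improves from $n^{-1/3}$ to $n^{-1/2}$. The rate is thus governed by the tail of the individual coverage.

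### C. Optimality

**Theorem 5 (Lower Bound).** *Let $m_n$ be $n^{-1/(3-\theta)}$, $(\log n/n)^{1/2}$, or $n^{-1/2}$ according as $\theta<1$, $\theta=1$, or $\theta>1$. There are $c>0$ and distribution functions $F_n$, with densities between $f/2$ and $2f$, such that for large $n$ every estimator $T_n$ satisfies*
$$\max_{G\in\{F,F_n\}}\mathbb P_G\{|T_n-G(t)|\ge c\,m_n\}\ge1/4.$$

This is the local minimax sense customary in shape-constrained estimation. No uniform Hölder bound is imposed on the alternatives. The bound also covers estimators that use all intermediate answers, since the final interval is sufficient.

## IV. Related Literature

*Set-valued data collection.* Interval privacy and its progressive form are due to Ding and Ding [1]. Wang and Ding [2] treat categorical data. Condition (1) is coarsening at random [3], and follow-up threshold questions are known in survey research as unfolding brackets [4].

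*Interval censoring.* The NPMLE goes back to Turnbull [5]. It has a cube-root Chernoff limit for one anchor [6] and for two separated anchors [7]. For two anchors that can be arbitrarily close, a Chernoff limit at rate $(n\log n)^{-1/3}$ was conjectured in [6]; see [8] for a recent account. That case corresponds formally to $\theta=0$ and is not treated here. Geskus and Groeneboom [9] proved efficiency for smooth functionals in that model.

*Faster rates.* Pointwise root-$n$ limits are known when a positive fraction of the values is observed exactly [10] or the anchors are discrete [11]. The closest analogue of our transition is due to Tang, Banerjee, and Kosorok [12], who interpolate between Gaussian and Chernoff limits by placing a single anchor on a shrinking grid. Their estimator is an explicit isotonic regression. Ours has no explicit form, and our mechanism is continuous and does not change with $n$. We know of no earlier pointwise limit theorem for the mechanisms of Definition 1.

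*Techniques.* Lemma 4 starts from the score identity used in [9]. The truncation arguments follow the method of De Giorgi and Stampacchia [13]. Lemma 3 combines a smoothed mean-value kernel, as in Silvestre [14], with the classical parametrix method. The use of records to count depths in a random search tree is due to Devroye [15].

## V. Conclusion and Further Remarks

A progressive survey recovers the rate of exact data precisely when some type of respondent is more likely to continue than to stop. Otherwise, for $q<1/2$, the rate and limit law are set by the most cooperative type.

Three questions remain open. At $q=1/2$, our bounds differ by a factor $n^{o(1)}$. We have no closed form for $\mathbb D_\theta$, although by universality it can be simulated from a uniform population. Finally, stopping that depends on the sensitive value requires a different model.

## Appendix

### Proof of Theorem 1

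First take a single type $q$. Generate the anchors from a unit-rate Poisson process on $(0,1)\times(0,\infty)$, splitting each cell at the earliest point above it. The measure $\nu$ is the mean measure of the cells, with weight $(1-q)q^{k-1}$ at depth $k\ge1$. Each depth partitions $(0,1]$, so (1) holds.

The leftmost cell at depth $k$ ends at a product of $k$ uniforms. Hence $h_0(b)=(1-q)b^{-q}$, and $h_1$ is its mirror image.

Let $\ell=b-a$. Points $(a,s)$ and $(b,s')$ bound a cell exactly when $(a,b)\times(0,s\vee s')$ is empty. The depth of the cell is two plus the numbers of records in $(0,a)\times(0,s)$ and $(b,1)\times(0,s')$. The number of records among $m$ points has generating function $q(q+1)\cdots(q+m-1)/m!$, whose Poisson$(x)$ mixture is $\varphi(x)={}_1F_1(1-q;1;-x)$. The Mecke formula gives
$$h(a,b)=q(1-q)\iint e^{-\ell(s\vee s')}\varphi(as)\,\varphi((1-b)s')\,ds\,ds'.$$
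Put $\xi=\ell/b$, $\xi'=\ell/(1-a)$, and $\omega_\xi(s)=\xi^{q-1}\varphi(s(1-\xi)/\xi)$. Then
$$A(a,b)=q(1-q)\iint e^{-(s\vee s')}\omega_\xi(s)\,\omega_{\xi'}(s')\,ds\,ds'.$$

The standard expansion of Kummer's function gives $\varphi(x)\sim x^{q-1}/\Gamma(q)$ and
$$|\varphi'(x)|+|x\varphi'(x)+(1-q)\varphi(x)|\le C(1+x)^{q-2}.$$
Thus $|\partial_\xi\omega_\xi(s)|\le C(1+s)\{\xi+s(1-\xi)\}^{q-2}$, whose integral against $e^{-s/2}ds$ is $O(\xi^{q-1})$. So $A$ is a positive Hölder function of $(\xi,\xi')\in[0,1]^2$. The gradients of $\xi$ and $\xi'$ are $O(1/w(a,b))$, which proves regularity. Taking $\omega_0(s)=s^{q-1}/\Gamma(q)$ gives $A(t,t)=2(1-q)\Gamma(2q)/\Gamma(q)^2$.

In a mixture, a smaller type $q_j$ contributes its own $A$ multiplied by $(\xi\xi')^{q-q_j}$. This factor is Hölder and vanishes on the diagonal. Its contributions to $A_0$ and $A_1$ are also Hölder. ∎

### Preliminaries

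Write $g[a,b]=\{g(b)-g(a)\}/(b-a)$, with $g[a,a]=g'(a)$. The change of variable $y\mapsto F(y)$ multiplies $A$ by
$$F[a,b]^\theta\,(F[0,b]F[a,1])^p/\{f(a)f(b)\},$$
and multiplies $A_0,A_1$ by positive Hölder factors. It preserves regularity and $\lambda$. **We therefore assume $F(x)=x$.** We also decrease $\beta$ so that $\beta<\theta\wedge1$, and $\beta<\theta-1$ if $\theta>1$.

Let $e=\hat F_n-F$, extended by zero to $\mathbb R$. Then $e(x)+x$ is nondecreasing. Put
$$\ell=b-a,\qquad \nabla g=g(b)-g(a),\qquad \hat\ell=\nabla\hat F_n,\qquad \delta=n^{-1/(3-\theta)}.$$
Let $P=\ell\,\nu$ be the law of a report and $P_n$ the empirical law. The abbreviation w.h.p. means with probability $1-O(n^{-D})$ for every $D$. The symbol $\Lambda$ denotes a factor $C(\log n)^C$, and $\mathrm{TV}$ denotes total variation.

For right-continuous $g$ of bounded variation with $g(0)=g(1)=0$, condition (1) and Fubini's theorem give
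$$\int\nabla g\,d\nu=0.\tag{2}$$
If $\hat F_n-\epsilon g$ is also nondecreasing for some $\epsilon>0$, optimality gives
$$P_n[\nabla g/\hat\ell]\ge0.\tag{3}$$

Let $K(x,dy)$ have density $K(x,y)=h(x\wedge y,x\vee y)/|x-y|$ on $(0,1)$, with atoms $h_0(x)/x$ at $0$ and $h_1(x)/(1-x)$ at $1$. Reports with endpoints $x\in(0,1)$ and $y$ have intensity $(y-x)^2K(x,dy)\,dx$ under $P$. Since $\lambda\asymp w^{-p}$, Definition 1 gives
$$K(x,\{|y-x|\ge s\})\le C\lambda(x)s^{-\theta},\qquad \nu\{a<x\le b,\ \ell\le s\}+\int_{|y-x|\le s}(y-x)^2K(x,dy)\le C\lambda(x)s^{2-\theta}.\tag{4}$$
Because $\theta+p>1$ and $w(a,b)\ge\ell$, it also gives
$$\int_{|y-x|\ge w(x)/8}|y-x|\,K(x,dy)\le C\lambda(x)w(x)^{1-\theta}.\tag{5}$$
For $|y-x|\le w(x)/2$ and $z\in(0,1)$,
$$\big|K(y,z)|y-z|^{1+\theta}/\lambda(x)-1\big|\le C\{(|y-x|+|z-x|)/w(x)\}^\beta.\tag{6}$$

The drift $D_r(y)=\int_{|z-y|>r}(z-y)K(y,dz)$ satisfies, for almost every $y$ and all $r\le w(y)/4$,
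$$|D_r(y)|\le C\lambda(y)\,r^{1-\theta}\{r/w(y)\}^\beta.\tag{7}$$
For $\theta>1$, pair $z=y\pm u$ and use (5) and (6). For $\theta\le1$, the same pairing bounds $|D_r-D_{r'}|$ by the right side whenever $r'<r$. So $D_{r'}$ converges locally uniformly as $r'\to0$. The limit vanishes almost everywhere, by (2) applied to smooth $g$.

For a fixed variable $0\le\xi\le B$, Bernstein's inequality gives w.h.p.
$$\tfrac12P\xi-\Lambda B/n\le P_n\xi\le2P\xi+\Lambda B/n.\tag{8}$$

**Lemma 1.** *Let $X$ and $\xi$ be fixed real functions of a report, with $|\xi|\le B$. W.h.p., simultaneously for all compactly supported $g$ of bounded variation,*
$$|(P_n-P)\,\xi g(X)|\le\Lambda\Big\{\sqrt{\mathrm{TV}(g)\,P[\xi^2|g(X)|]/n}+B\,\mathrm{TV}(g)/n\Big\}.$$

*Proof.* Cut the line at $O(n)$ points so that $X$ falls in each open gap with probability at most $1/n$. Apply Bernstein's inequality to the $O(n^2)$ intervals with these endpoints, and (8) to the gaps. This proves the claim for indicators of all intervals. In general, $\{g>u\}$ is a union of $N(u)$ intervals, with $\int_0^\infty N(u)\,du\le\mathrm{TV}(g)$. Sum over these intervals, integrate in $u$, and apply Cauchy–Schwarz. Treat the negative part in the same way. ∎

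**Lemma 2.** *Let $G,G'$ be nondecreasing, let $\chi$ be $\frac12$-Lipschitz, and put $g=(G-G'-\chi\circ G'-k)_+$. Then $G-g$ and $G'+g/2$ are nondecreasing. For an interval with $\nabla G,\nabla G'>0$, the quantity $\Xi=\nabla g\,(1/\nabla G'-1/\nabla G)$ satisfies*
$$\Xi\ge-2\{\nabla(\chi\circ G')/\nabla G'\}^2\,1\{\nabla g\ne0\}.$$
*If $|\nabla g|\ge2|\nabla(\chi\circ G')|$, then $\Xi\ge(\nabla g)^2/(2\nabla G\,\nabla G')$.*

*Proof.* The function $G-g$ is a minimum of nondecreasing functions, and $G'+g/2$ is a maximum of such functions. Put $z=\nabla(\chi\circ G')$. The number $\nabla g$ lies between $0$ and $\nabla G-\nabla G'-z$, which gives the last assertion. If $\Xi<0$, then $\nabla G$ lies between $\nabla G'$ and $\nabla G'+z$. In that case $|\nabla g|$ and $|\nabla G-\nabla G'|$ are at most $|z|$, and $\nabla G\ge\nabla G'/2$. ∎

### A Mean-Value Operator

For $\phi\in C_c^\infty(0,1)$, put
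$$W(\phi)=P_n\phi[a,b],\qquad \mathcal E(\phi,v)=\int\phi[a,b]\,\nabla v\,d\nu.$$
By (2), $W(\phi)$ has mean zero. Let $v$ have bounded variation, be right-continuous on $(0,1)$, and vanish at $0$ and $1$. Subtracting $\int\nabla(\phi'v)\,d\nu=0$ gives
$$\mathcal E(\phi,v)=\int_0^1v\,\mathcal L\phi,\qquad \mathcal L\phi(y)=\int\{\phi(y)-\phi(z)+\phi'(y)(z-y)\}K(y,dz).\tag{9}$$

Let $\mathcal L_0\phi(y)=\mathrm{p.v.}\int_{\mathbb R}\{\phi(y)-\phi(z)\}|y-z|^{-1-\theta}dz$. Fix a nonzero even $\Phi\in C_c^\infty(-1,1)$ that is nonincreasing on $[0,1]$. Define an even smooth function by
$$\eta(y)=\frac1y\int_0^y\mathcal L_0\Phi=\frac1{2y}\int_{|u|<y}\int_{|z|>y}\frac{\Phi(u)-\Phi(z)}{|u-z|^{1+\theta}}\,dz\,du,\qquad y>0.$$
Then $\eta(y)\asymp(1+|y|)^{-1-\theta}$. Scale $\Phi$ so that $\int\eta=1$, and write $\eta_r=r^{-1}\eta(\cdot/r)$.

For a small constant $\rho_0\le1/100$, put $\rho(x)=\rho_0w(x)$ and
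$$\phi_{x,r}=\frac{r^{\theta-1}}{\lambda(x)}\Phi\Big(\frac{\cdot-x}r\Big),\qquad \psi_{x,s}=\int_s^{\rho(x)}\phi_{x,r}\,\frac{dr}r,$$
with $\psi_{x,s}=0$ if $s\ge\rho(x)$. Since $(y\eta)'=\mathcal L_0\Phi$,
$$\lambda(x)\mathcal L_0\phi_{x,r}=-r\,\partial_r\eta_r(\cdot-x).\tag{10}$$

**Lemma 3.** *For small $\rho_0$, there are $\gamma\in(0,\beta)$ and a signed kernel $Q(x,y)$ on $(0,1)^2$, extended by zero, with the following properties.*

1. *For $s<\rho(x)$, the functions $\mathcal L\psi_{x,s}-\eta_s(\cdot-x)+Q(x,\cdot)$ and $Q(x,\cdot)-\eta_s*Q(x,\cdot)$ have $L^1(0,1)$ norm at most $C\{s/w(x)\}^\gamma$.*
2. *The operators $Q$ and $(I-Q)^{-1}$ are given by signed measures of uniformly bounded total variation.*
3. *If $v$ is bounded and $|v-Qv|\le\alpha_1+\alpha_2w^{-\gamma}$ with $\alpha_1,\alpha_2>0$, then $|v|\le C(\alpha_1+\alpha_2w^{-\gamma})$.*

*Proof.* Write $w=w(x)$ and $\rho=\rho(x)$. Let $\mathcal R_{x,r}=\mathcal L\phi_{x,r}-\lambda(x)\mathcal L_0\phi_{x,r}$ on $(0,1)$, extended by zero. For $r\le\rho$ we claim that
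$$|\mathcal R_{x,r}(y)|\le \frac{Cw^{-\beta}r^\theta}{(r+|y-x|)^{1+\theta-\beta}}\ \text{ a.e.},\qquad \|\mathcal R_{x,r}(\cdot+u)-\mathcal R_{x,r}\|_1\le C\Big(\frac wr\Big)^C\Big(\frac{|u|}w\Big)^\beta.\tag{11}$$

For $|y-x|>2r$, the first bound follows directly from (6). For $|y-x|\le2r$, use (7) to restrict the gradient term in (9) to $|z-y|\le r$. The remaining integrand is at most $Cr^{\theta-1}\lambda(x)^{-1}\min\{1,(z-y)^2/r^2\}$. Apply (6) for $|z-x|\le w/2$ and (4) elsewhere.

For the second bound, first let $|y-x|\le w/4$, and split (9) at $|z-y|=w/4$. In the near part, hold $z-y$ fixed. The Taylor remainder divided by $(z-y)^2$ is Lipschitz in $y$, and $K(y,z)|y-z|^{1+\theta}$ is $\beta$-Hölder on the scale $w$. In the far part, hold $z$ fixed. A shift of $y$ by $u$ changes $K(y,dz)$ by a relative amount $O((|u|/w)^\beta)$, and (4) and (5) bound the integrals. Moving the splitting point is a Lipschitz change.

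For $|y-x|>w/4$, we have $\mathcal L\phi_{x,r}(y)=-\int\phi_{x,r}(z)K(y,z)\,dz$, and the same relative bound applies. The jumps at $0$ and $1$ cost $O(|u|/w)$, and $\mathcal L_0\Phi$ has an integrable derivative. This proves (11).

Define
$$Q(x,y)=\eta_\rho(y-x)-\int_0^\rho\mathcal R_{x,r}(y)\,\frac{dr}r .$$
The first claim of part 1 follows from (10) and $\|\mathcal R_{x,r}\|_1\le C(r/w)^\beta$. Use this norm bound for $r/w\le(|u|/w)^c$, with $c$ small, and the second bound in (11) for larger $r$. The result is $\|Q(x,\cdot+u)-Q(x,\cdot)\|_1\le C(|u|/w)^\gamma$. Integrating against $\eta_s$ completes part 1.

For part 2, write $Q=H-J$, where
$$J(x,y)=1\{|y-x|\le2\rho\}\int_0^\rho\mathcal R_{x,r}(y)\,\frac{dr}r.$$
The constants in this step do not depend on $\rho_0$. We have $\int|J(x,y)|\,dy\le C\rho_0^\beta$. The kernel $H$ equals $\eta_\rho(y-x)$ for $|y-x|\le2\rho$, and equals $\int\psi_{x,0}(z)K(y,z)\,dz$ otherwise. Hence
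$$H(x,y)\asymp\rho^\theta(\rho+|y-x|)^{-1-\theta}(1+|y-x|/w)^{-p}.$$
It follows that $|J|H\le C\rho_0^\beta H$ as kernels. Thus $\tilde H=(I+J)^{-1}H$ is nonnegative for small $\rho_0$.

Taking $v=1_{(0,1)}$ in (9) and letting $s\to0$ in part 1 gives
$$1-Q1(x)=\int\psi_{x,0}(y)\,K(y,\{0,1\})\,dy\asymp\rho_0^\theta.$$
Therefore $1-\tilde H1=(I+J)^{-1}(1-Q1)\ge c\rho_0^\theta$. Both factors of $I-Q=(I+J)(I-\tilde H)$ are now invertible by Neumann series.

For part 3, fix $\rho_0$. We have $|Q(x,y)|\le Cw^{-1}\min(u^{\beta-1},u^{-1-\theta})$, where $u=|y-x|/w$. So $|\log\{w(y)/w(x)\}|$ has an exponential moment under $|Q(x,y)|\,dy$, uniformly in $x$. The weight $\omega=\alpha_1+\alpha_2w^{-\gamma}$ satisfies
$$|\log\{\omega(y)/\omega(x)\}|\le\gamma\,|\log\{w(y)/w(x)\}|.$$
Hence $\omega^{-1}Q\omega\to Q$ in operator norm as $\gamma\to0$, uniformly in $\alpha_1,\alpha_2$. Part 3 follows from part 2 after decreasing $\gamma$. ∎

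### Local Averages of the Error

Define $Z_s=(I-Q)^{-1}W(\psi_{\cdot,s})$, which is linear in the data. By (4),
$$|\phi_{x,r}[a,b]|\le Cr^{\theta-2},\qquad P\,\phi_{x,r}[a,b]^2\le Cr^{\theta-1}.\tag{12}$$
Both $|W(\phi)|$ and $|\mathcal E(\phi,e)|$ are at most $2\|\phi'\|_\infty$. So bounds proved on a polynomially fine grid of $(x,r)$ extend to all $(x,r)$. Bernstein's inequality and Lemma 3 give w.h.p.
$$\|Z_s\|_\infty\le\Lambda n^{-1/2}\max\{1,s^{(\theta-1)/2}\},\qquad\delta\le s\le1.\tag{13}$$
For $s>1$ we have $Z_s=0$.

**Lemma 4.** *Let $\delta\le M\le s$ be deterministic. W.h.p., if $\|e\|_\infty\le M$, then for all $x\in(0,1)$,*
$$|\eta_s*e(x)-Z_s(x)|\le\Lambda M\big[(M/s)^\gamma+\{s/w(x)\}^\gamma\big],$$
*where $\gamma$ has been decreased if necessary.*

*Proof.* Fix $x$ and $M\le r\le\rho(x)$. Put $\phi=r\Phi((\cdot-x)/r)$, $\mu=M/r$, and $U=\lambda(x)r^{3-\theta}$. Then $1/n\le CU\mu^{3-\theta}$. Define
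$$g=\phi\circ\hat F_n-\phi,\qquad\Delta=\phi[\hat F_n(a),\hat F_n(b)]-\phi[a,b].$$
These satisfy
$$\ell\Delta=\nabla g-\phi[a,b]\nabla e-\Delta\nabla e,\qquad|\Delta|\le C\mu\,r/(r+\ell).\tag{14}$$
All terms vanish unless an endpoint lies within $2r$ of $x$, and we consider only such intervals.

Applying (3) to $\pm\phi\circ\hat F_n$ gives $W(\phi)+P_n\Delta=0$. Together with (2) and (14), this yields
$$\mathcal E(\phi,e)-W(\phi)=(P_n-P)\Delta-\int\Delta\nabla e\,d\nu.\tag{15}$$

Let $\kappa=\mu^{(2-\theta)/8}$. By (4) and (8), the intervals with $\ell\le\kappa r$ have $(P_n+P)$-mass at most $\Lambda U\kappa^{2-\theta}$. Over these intervals, Fubini's theorem and (4) give
$$\int|\nabla e|\,d\nu\le\int(\ell+\hat\ell)\,d\nu\le CU\kappa^{2-\theta}.$$
Their contribution to (15) is thus at most $\Lambda U\mu\kappa^{2-\theta}$.

For $\ell>\kappa r$, substitute (14) for $\Delta$ in $(P_n-P)\Delta$. There are three kinds of terms.

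- We have $|\Delta\nabla e/\ell|\le C\mu^2\kappa^{-1}\{r/(r+\ell)\}^2$. Its $(P_n+P)$-integral is at most $\Lambda U\mu^2/\kappa$.
- We have $|g|\le CM$ and $\mathrm{TV}(g)\le Cr$. Lemma 1 bounds the fluctuation of $\nabla g/\ell$ by $\Lambda\{(U\mu\kappa^{-\theta}/n)^{1/2}+1/(n\kappa)\}$.
- For $\phi[a,b]\nabla e/\ell$, split the lengths into dyadic ranges $(u,2u]$. In each range the fixed weight $\phi[a,b]/\ell$ is $O(r/u^2)$, and $e$ can be restricted to a window on which its variation is $O(r+u)$. Lemma 1, summed over $u$, bounds the fluctuation by $\Lambda\{(U\mu\kappa^{-2-\theta}/n)^{1/2}+1/(n\kappa^2)\}$.

Each bound is at most $\Lambda U\mu^{2-\theta/2}\kappa^{-2}$. So (15) is at most $\Lambda U\mu^{1+\gamma}$ in absolute value. Equivalently,
$$|\mathcal E(\phi_{x,r},e)-W(\phi_{x,r})|\le\Lambda M(M/r)^\gamma.$$

Integrate against $dr/r$ and use part 1 of Lemma 3. For $u_s=\eta_s*e$, this gives
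$$|u_s(x)-Qu_s(x)-W(\psi_{x,s})|\le\Lambda M\big[(M/s)^\gamma+\{s/w(x)\}^\gamma\big].$$
The same bound is trivial when $s\ge\rho(x)$. Apply part 3 of Lemma 3 to $u_s-Z_s$. ∎

### From Averages to Pointwise Bounds

**Lemma 5.** *Let $T=n^\epsilon$ with $\epsilon>0$ fixed, and let $\delta T^{44/(2-\theta)}\le M\le1$ be deterministic. Put $L_1=MT^2$ and $L_2=MT^{22/\theta}$. W.h.p., if $\|e\|_\infty\le M$, then for all $x_0\in[0,1]$,*
$$e(x_0)\le\sup_{|x-x_0|\le3L_2}\ \inf_{|y-x|\le L_1}e(y)+M/T.$$
*The same inequality holds for $-e$.*

*Proof.* Let $k$ denote the sup-inf. Divide $[0,1]$ into equal bins of length $\varrho\asymp M/T^2$. For $j\ge1$, put
$$\chi(x)=2M\min(1,|x-x_0|/L_2),\qquad g_j=(e-\chi-k-5j\varrho)_+ .$$
Each $g_j$ vanishes outside $[x_0-L_2,x_0+L_2]$. It also vanishes at $0$ and $1$, because $k\ge0$ if this window reaches either point.

Let $N_j$ be the integral of $w^{-p}$ over the bins that meet $\{g_j>0\}$. The negative variation of $g_j$ has density at most $\frac32\,1\{g_j>0\}$, so $\mathrm{TV}(g_j)\le3N_j$.

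Let $\ell_0=\sqrt{M\delta}$. By Lemma 2, (3) applies to $g_j$, and $\nabla g_j/\hat\ell\le1\{g_j(b)>0\}$. With $\Xi=\nabla g_j\,(1/\ell-1/\hat\ell)$, we obtain
$$P_n[\Xi;\ \ell>\ell_0]\le P_n\{\ell\le\ell_0,\ g_j(b)>0\}+P_n[\nabla g_j/\ell;\ \ell>\ell_0].\tag{16}$$

*The right side.* The first term is at most $\Lambda\ell_0^{2-\theta}N_j$, by (4) and (8) applied to each bin. For the second term, (2) and (4) give
$$P[\nabla g_j/\ell;\ \ell>\ell_0]=-\int_{\ell\le\ell_0}\nabla g_j\,d\nu\le C\ell_0^{2-\theta}N_j.$$
Lemma 1 bounds its fluctuation by
$$\Lambda N_j\{(M\ell_0^{-\theta}/n)^{1/2}+1/(n\ell_0)\}\le\Lambda\ell_0^{2-\theta}N_j.$$
The right side of (16) is therefore at most $\Lambda M^{2-\theta}T^{-22}N_j$.

*Negative terms on the left.* Lemma 2 gives $\Xi\ge-C\{M/(L_2+\ell)\}^2\,1\{\nabla g_j\ne0\}$. By (4) and (8), these terms total at least $-\Lambda M^2L_2^{-\theta}N_j=-\Lambda M^{2-\theta}T^{-22}N_j$.

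*Positive terms on the left.* Suppose $g_{j+1}(x)>0$. Then $g_j\ge2\varrho$ on the next bin $B$ to the right.

If $x$ is farther than $2L_1$ from $\{0,1\}$, choose $y$ within $L_1$ of $x$ with $e(y)\le k+\varrho$. Then $g_j=0$ on a bin $B'\subset[y-2\varrho,y]$. Consider the reports of length at least $\varrho/2$ joining $B$ and $B'$. If $x$ is within $2L_1$ of $\{0,1\}$, consider instead the reports joining $B$ to the nearer endpoint of $[0,1]$.

In both cases these reports have lengths in $(\ell_0,3L_1]$ and $P$-mass at least
$$c\varrho^3L_1^{-1-\theta}\int_Bw^{-p}\ge cT^8/n.$$
By (8), their $P_n$-mass is at least a constant multiple of this. Each has $\Xi\ge c\varrho^2/L_1^2$ by Lemma 2. Different bins $B$ use different reports, and adjacent bins have comparable weights. The positive terms therefore total at least $cM^{2-\theta}T^{-20}N_{j+1}$.

Combining the three estimates gives $N_{j+1}\le N_j/T$. Since $N_1\le C$ and any nonzero $N_j$ is at least $\varrho\ge1/n$, we have $N_j=0$ for some $j=O(1/\epsilon)$. This proves the inequality. The events used do not depend on $x_0$ or $k$. The argument for $-e$ is the mirror image. ∎

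### Proof of Theorem 2

Take $M$ and $T$ as in Lemma 5, and put $s=MT$. Let $Z^*$ equal $Z_s$ on $(L_1,1-L_1)$ and zero elsewhere.

Suppose $\|e\|_\infty\le M$. For $x\in(L_1,1-L_1)$, the tail bound on $\eta$ gives
$$\inf_{|y-x|\le L_1}e(y)\le\eta_s*e(x)+CMT^{-\theta}.$$
For all other $x$, this infimum is at most zero. Lemmas 4 and 5 thus give, w.h.p. and for every $x_0$,
$$\inf_{|x-x_0|\le3L_2}Z^*(x)-\Lambda MT^{-\gamma}\le e(x_0)\le\sup_{|x-x_0|\le3L_2}Z^*(x)+\Lambda MT^{-\gamma}.\tag{17}$$

Put $m=\delta\vee n^{-1/2}$. By (13), $\|Z^*\|_\infty\le\Lambda m$. Hence the bound $M$ improves to $MT^{-\gamma/2}$ whenever $M\ge mT^{44/(2-\theta)}$. Starting from $M=1$, a bounded number of steps gives $\|e\|_\infty\le mT^{44/(2-\theta)}$ w.h.p. Since $\epsilon$ can be arbitrarily small, the theorem follows. ∎

### Proof of Theorem 3

Put $\delta_t=\{n\lambda(t)\}^{-1/(3-\theta)}$. Rescale the reports by $y\mapsto(y-t)/\delta_t$, and set
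$$G_n(x)=x+e(t+\delta_tx)/\delta_t.$$
All intervals below are in these coordinates. We show that the $G_n$ form a Cauchy sequence under a suitable coupling.

**Step 1: Coupling.** Let $\Pi$ be the Poisson process in the theorem. On intervals contained in $[-N,N]$, the reports have intensity $\ell^{1-\theta}\{1+O((N\delta)^\beta)\}$, by (6). The total variation distance between the two point processes there is at most $CN^3(N\delta)^\beta+CN^6/n$.

We can therefore generate every sample conditionally on one copy of $\Pi$ so that, for a small $\sigma_0>0$, the sample of size $n$ agrees with $\Pi$ inside $[-n^{\sigma_0},n^{\sigma_0}]$ with probability $1-O(n^{-c})$.

**Step 2: A priori bounds.** Let $R=n^\sigma$ and $R_+=R^{10/\theta}$, where $\sigma>0$ is any sufficiently small constant. In particular $R_+=o(n^{\sigma_0})$. Let $B=R^\epsilon$ with $\epsilon$ small. Theorem 2, Lemma 4, and (13) give w.h.p.
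$$|G_n-\mathrm{id}|\le B,\qquad|\eta_s*(G_n-\mathrm{id})|\le R^{-c_0}\ \text{ on }[-4R,4R],\tag{18}$$
for any given $s\in[R^{1/2},R]$. The constant $c_0>0$ does not depend on $\epsilon$.

W.h.p., every $g$ supported in $[-4R,4R]$ with $\mathrm{TV}(g)\le CR$ also satisfies
$$\Big|\sum_{\ell_i>R_+}\nabla g/\nabla G_n\Big|\le R^{-2}.\tag{19}$$
Indeed, replacing $\nabla G_n$ by $\ell$ costs at most $\Lambda BR(RR_+^{-\theta}+R_+^{-2})$, by (4) and (8). The population value of the resulting sum is at most $CR^2R_+^{1-\theta}(R_+\delta)^\beta$ in absolute value, by (7). Its fluctuation is at most $\Lambda(R^{3/2}R_+^{-\theta/2}+R/R_+)$, by Lemma 1.

**Step 3: Stability.** Let $G$ and $G'$ be rescaled NPMLEs from two samples with sizes in $[n,2n]$, both coupled to $\Pi$. They may come from different populations, points $t$, and regular mechanisms of the same index. We claim that, with probability $1-O(n^{-c})$,
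$$G(x)\le G'(x+n^{-c})+n^{-c}\qquad\text{for }|x|\le n^c.\tag{20}$$

Put $\zeta=(1-\theta)/4$, $R_-=R^{1-\zeta}$, and $\varrho=R^{-2\epsilon}$. Write $\lesssim$ for inequality up to a factor $R^{C\epsilon}$, with $C$ independent of $\epsilon$. Define
$$\chi(z)=2B\min\{1,(|z|-2R)_+/R\},\qquad V=G-G'-\chi\circ G',\qquad k_j=R^{-\epsilon}+j\varrho.$$
Then $V=G-G'$ on $[-R,R]$, and $V\le0$ outside $[-4R,4R]$. The variation of $V$ on $[-5R,5R]$ is $O(R)$. So a suitable level set $\mathcal A_j$ is a union of $O(R/\varrho)$ intervals and satisfies
$$\{V>k_{j+1}\}\subseteq\mathcal A_j\subseteq\{V>k_j\}.$$

Let $g=(V-k_{j+1})_+$. By Lemma 2, we may apply (3) with $g$ to the first estimator and with $-g$ to the second. By (19) and the coupling,
$$\sum_{\Pi:\ \ell\le R_+}\Xi\le2R^{-2},\qquad\Xi=\nabla g\,(1/\nabla G'-1/\nabla G).\tag{21}$$

We need counts of Poisson intervals that hold uniformly over sets such as $\mathcal A_j$. Round their endpoints inward or outward to a grid of mesh $R^{-3}$. There are $\exp\{O(R\varrho^{-1}\log R)\}$ pairs of rounded sets, and rounding changes the means below by $\lesssim1$. By Chernoff's bound, w.h.p. each count below lies between half and twice its mean, up to an additive error $\lesssim R$. Here means are computed with the sets held fixed.

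By Lemma 2, a negative term of (21) has an endpoint in $\mathcal A_j$ and size $\lesssim R^{-2}\{R/(R+\ell)\}^2$. The count of such intervals, weighted by $\{R/(R+\ell)\}^2$, has mean $O(|\mathcal A_j|R^{2-\theta})$. The negative terms therefore have total size $\lesssim|\mathcal A_j|R^{-\theta}+R^{-1}$.

For the positive terms, use (18) with $s=R_-R^{-3\epsilon/\theta}$. For $|x|\le4R$, the set $\{G-G'\le R^{-\epsilon}\}$ has mass at least $R^{-2\epsilon}/4$ under $\eta_s(\cdot-x)$. The mass of $\eta_s$ beyond distance $R_-$ is $O(R^{-3\epsilon})$. So this set occupies Lebesgue measure $\gtrsim R_-$ within distance $R_-$ of $x$. It is disjoint from $\mathcal A_j$.

It follows that the number of intervals of length at most $R_-$ joining $\mathcal A_{j+2}$ to the complement of $\mathcal A_j$ has mean $\gtrsim|\mathcal A_{j+2}|R_-^{2-\theta}$. On each of them, $|\nabla g|\ge\varrho\ge2|\nabla(\chi\circ G')|$. Lemma 2 then gives $\Xi\gtrsim R_-^{-2}$.

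Substituting into (21), and using $(1-\zeta)(2-\theta)\ge1+2\zeta$, we get
$$|\mathcal A_{j+2}|\lesssim R^{-\zeta\theta}|\mathcal A_j|+R^{-2\zeta}.$$
For small $\epsilon$, a bounded number of iterations gives
$$\big|\{x\in[-R,R]:G(x)-G'(x)>2R^{-\epsilon}\}\big|\le R^{-\zeta}.$$
Monotonicity of $G$ and $G'$ now gives (20).

**Step 4: The limit.** Apply (20) in both directions along $n=2^j$. By the Borel–Cantelli lemma, $G_{2^j}$ converges almost surely, at continuity points, to a finite nondecreasing right-continuous function $G_\theta$. Summing the errors shows that (20) holds in both directions between $G_n$ and $G_\theta$, with a smaller $c$.

By Step 3, the limit is the same for all populations, points, and mechanisms of index $\theta$. Two constructions that are conditionally independent given $\Pi$ also have the same limit. Hence $G_\theta$ is a function of $\Pi$.

Steps 1–3 remain valid when the center $t$ is moved to $t+\delta_tx_0$. So $G_\theta(x_0+\cdot)-x_0$ has the law of $G_\theta$, which is the asserted stationarity. A monotone process has at most countably many fixed discontinuities, so $G_\theta$ has none. Thus $G_n(0)\to G_\theta(0)$ in probability.

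For symmetry, take the progressive mechanism with $q=\theta/2$, uniform $F$, and $t=1/2$. This model is invariant under reflection, and the reflection of a continuous NPMLE is again an NPMLE.

**Step 5: Nondegeneracy.** Suppose $G_\theta(0)$ is constant. Symmetry and stationarity force $G_\theta=\mathrm{id}$. Then $|G_n-\mathrm{id}|\le2n^{-c}$ on $[-n^c/2,n^c/2]$ with probability tending to one.

Apply (3) and (19) to $\pm\Phi\circ G_n$, now with $\sigma$ much smaller than $c$. This gives
$$\sum_{\Pi:\ \ell\le R_+}\Phi[G_n(a),G_n(b)]\to_p0.$$
Replacing $G_n$ by the identity changes $O_p(R_+^2)$ terms, each by $O(n^{-c})$. So $\sum_{\Pi:\,\ell\le R_+}\Phi[a,b]\to_p0$. But the characteristic function of this sum at $1$ has modulus
$$\exp\Big\{-\int_{\ell\le R_+}(1-\cos\Phi[a,b])\,\ell^{1-\theta}\,da\,db\Big\},$$
which is bounded away from one. This is a contradiction. ∎

### Proof of Theorem 4

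We use the following maximal inequality [16, Lemma 19.36]. For a class of functions bounded by $B$, with second moments below $\sigma^2$ and bracketing entropy integral $J$ up to $\sigma$, the expected supremum of the empirical process is at most $CJ\{1+JB/(\sigma^2\sqrt n)\}$.

The functions $\phi_{x,r}[a,b]$ are Hölder in $x$ in the supremum norm, with constant $Cr^{-C}$. With (12), this gives, for $r\ge\delta$,
$$\mathbb E\sup_{x:\,\rho(x)\ge r}\sqrt n\,|W(\phi_{x,r})|\le Cr^{(\theta-1)/2}\log(1/r).$$
Since $\theta>1$, the bound is integrable against $dr/r$ at zero. For fixed $r_0>0$, the class $\{\psi_{x,r_0}[a,b]\}_x$ is Donsker by the same Hölder property. Hence, whenever $\delta\le s\to0$, the process $\sqrt n\,W(\psi_{\cdot,s})$ converges weakly in the supremum norm to a tight centered Gaussian process. By part 2 of Lemma 3, so does $\sqrt n\,Z_s$. Call its limit $\mathbb X$.

Let $\mathcal H$ be the completion of $C_c^\infty(0,1)$ under $\mathcal E(v,v)=\mathcal I(v)$. The map $v\mapsto v[a,b]$ embeds $\mathcal H$ isometrically in the tangent space of the model. By (12), $\psi_{x,s}\to\psi_{x,0}$ in $\mathcal H$, uniformly in $x$. Put $\Psi_x=((I-Q)^{-1}\psi_{\cdot,0})(x)$. Then
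$$Z_s(x)=W(\Psi_x)+o_p(n^{-1/2}).$$

For $v\in C_c^\infty(0,1)$, part 1 of Lemma 3 gives $\mathcal E(\psi_{x,0},v)=v(x)-Qv(x)$. Hence $\mathcal E(\Psi_x,v)=v(x)$. So $\Psi_x[a,b]$ is the efficient influence function for $F(x)$, and the variance formula follows.

We have $\mathcal I(v)\ge c\iint_{(0,1)^2}\{v(x)-v(y)\}^2|x-y|^{-1-\theta}\,dx\,dy$. The fractional Morrey inequality [17, Theorem 8.2] therefore gives
$$|v(x)-v(y)|^2\le C|x-y|^{\theta-1}\,\mathcal I(v),\qquad x,y\in[0,1].$$
Thus $\operatorname{var}\{\mathbb X(x)-\mathbb X(y)\}\le C|x-y|^{\theta-1}$, where $\mathbb X(0)=\mathbb X(1)=0$. A tight Gaussian process is uniformly continuous in its standard deviation metric, so $\mathbb X$ is continuous on $[0,1]$.

Finally, take $T=n^\epsilon$ with $\epsilon$ small, $M=n^{-1/2}T^{\gamma/2}$, and $s=MT$. Since $\theta>1$, Lemma 5 applies, and $L_2\to0$. Theorem 2 gives $\|e\|_\infty\le M$ w.h.p. The error term in (17) is $o(n^{-1/2})$. The continuity of $\mathbb X$ and its vanishing at the endpoints then give $\|e-Z_s\|_\infty=o_p(n^{-1/2})$. ∎

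### Proof of Theorem 5

Let $\psi=\psi_{t,\delta}$. Then
$$\|\psi\|_\infty=\psi(t)\asymp nm_n^2,\qquad\|\psi'\|_\infty\le C\delta^{\theta-2}=Cn\delta.$$
By (9) and Lemma 3, $\mathcal I(\psi)\le\|\psi\|_\infty\|\mathcal L\psi\|_1\le C\psi(t)$.

Put $v=\epsilon\psi/\sqrt{n\psi(t)}$ and $F_n=F+v$. Then
$$v(t)\asymp\epsilon m_n,\qquad\|v'\|_\infty\le C\epsilon,\qquad\mathcal I(v)\le C\epsilon^2/n.$$
The chi-square divergence of the law of one report under $F_n$ from its law under $F$ equals $\mathcal I(v)$. For small $\epsilon$, the two $n$-sample laws are therefore within total variation distance $1/2$. Le Cam's two-point argument completes the proof. ∎

## References

[1] J. Ding and B. Ding, "Interval privacy: A framework for privacy-preserving data collection," arXiv:2106.09565.

[2] G. Wang and J. Ding, "Subset privacy: Draw from an obfuscated urn," arXiv:2107.02013.

[3] D. F. Heitjan and D. B. Rubin, "Ignorability and coarse data," *Ann. Statist.*, vol. 19, 1991.

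[4] F. T. Juster and J. P. Smith, "Improving the quality of economic data: Lessons from the HRS and AHEAD," *J. Amer. Statist. Assoc.*, vol. 92, 1997.

[5] B. W. Turnbull, "The empirical distribution function with arbitrarily grouped, censored and truncated data," *J. Roy. Statist. Soc. B*, vol. 38, 1976.

[6] P. Groeneboom and J. A. Wellner, *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.

[7] P. Groeneboom, "Lectures on inverse problems," in *Lecture Notes in Math.*, vol. 1648. Springer, 1996.

[8] P. Groeneboom, "Nonparametric least squares estimators for interval censoring," arXiv:2511.01103.

[9] R. Geskus and P. Groeneboom, "Asymptotically optimal estimation of smooth functionals for interval censoring, case 2," *Ann. Statist.*, vol. 27, 1999.

[10] J. Huang, "Asymptotic properties of nonparametric estimation based on partly interval-censored data," *Statist. Sinica*, vol. 9, 1999.

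[11] Q. Yu, A. Schick, L. Li, and G. Y. C. Wong, "Asymptotic properties of the GMLE with case 2 interval-censored data," *Statist. Probab. Lett.*, vol. 37, 1998.

[12] R. Tang, M. Banerjee, and M. R. Kosorok, "Likelihood based inference for current status data on a grid: A boundary phenomenon and an adaptive inference procedure," *Ann. Statist.*, vol. 40, 2012.

[13] G. Stampacchia, "Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus," *Ann. Inst. Fourier*, vol. 15, 1965.

[14] L. Silvestre, "Regularity of the obstacle problem for a fractional power of the Laplace operator," *Comm. Pure Appl. Math.*, vol. 60, 2007.

[15] L. Devroye, "Applications of the theory of records in the study of random trees," *Acta Inform.*, vol. 26, 1988.

[16] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[17] E. Di Nezza, G. Palatucci, and E. Valdinoci, "Hitchhiker's guide to the fractional Sobolev spaces," *Bull. Sci. Math.*, vol. 136, 2012.
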